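# UNFLIP: What an All-Pass Filter Can Hide About a Count Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FLIP mechanism protects a time series by publishing its image under a secret all-pass filter, and it has been applied to employment counts. We ask how many candidates for the sensitive series remain when the attacker knows only that counts are integers. We first prove that a linear filter which maps a discrete stationary series of positive entropy rate to a discrete series must be rational. No summability, mixing or support condition is needed. For integer data we then determine the worst case exactly. Up to sign and delay there are at most $2^{\lfloor J/\log\theta_0\rfloor}$ candidates, where $J$ measures non-Gaussianity and $\theta_0=1.3247\ldots$ is the real root of $x^3=x+1$. This bound is sharp for every $J$ and every entropy rate. When $J<\log\theta_0$, an explicit estimator recovers the FLIP filter and all but a vanishing fraction of the counts.

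## 1 Introduction

Adding white noise to a time series distorts its autocorrelations. For this reason McElroy, Roy and Hore [12] proposed releasing $\hat X_t=\Psi(B)X_t$, where $\Psi$ is a randomly chosen all-pass filter. Their mechanism, FLIP, keeps the spectral density intact, and a multivariate version is developed in [7]. Since an all-pass filter is invertible, the protection rests on the attacker being unable to find $\Psi$. The data used for illustration in [12] are counts. This suggests a question: how many all-pass filters can turn the released series back into a series of integers?

Recovering an unknown filter from its output is the problem of blind deconvolution. The classical results, such as [1] and [11], require a linear process with independent non-Gaussian innovations. Discreteness of the input is exploited in [10]. The closest work for dependent inputs is [4], which is extended to noisy observations in [5] and [6]. There the filter is identified up to scale and delay, provided that the alphabet is finite, every finite word has positive probability, and the filters are absolutely summable. Counts need not be bounded, and for unbounded counts uniqueness can fail even when every word occurs (Example 3).

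There is also work on the spectral consequences of discreteness. In [2], the authors show that a finitely valued or integer valued stationary series with a gap in its spectrum is periodic. That result restricts the spectrum of a single series, whereas our question concerns the transfer function between two.

For finite sequences, our question is the problem of homometric sets. In [15], the solutions are described by reversing factors of a polynomial, and in [9] their number is bounded by means of Smyth's theorem [17] on the Mahler measure. We borrow this device for our final count. A stationary series, however, comes with no polynomial to factor, and the filter is a priori just a measurable function. Our main task is to produce the polynomial and bound its Mahler measure. Entropy and Mahler measure have a long joint history; see [3] for polynomials with independent coefficients.

Our first contribution is a rationality theorem for filters between discrete series, univariate or multivariate, with arbitrary real alphabets. The second is the exact maximal number of count series compatible with an all-pass release. The third is a consistent attack on FLIP that needs neither auxiliary data nor a model for the sensitive series. Proofs are in the Appendix.

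## 2 A Disclosure Framework for Count Time Series

Throughout, a *series* is a real, strictly stationary process with mean zero, finite variance and a spectral density $f$. We write $z=e^{-i\lambda}$ and $\langle u\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}u(\lambda)\,d\lambda$, with $f$ normalized so that $\langle f\rangle$ is the variance. Logarithms are natural, $H$ is Shannon entropy, and $\sigma$-fields are taken modulo null sets.

A *filter* is a measurable function $\Psi$ on the unit circle, defined almost everywhere, with $\Psi(\bar z)=\overline{\Psi(z)}$. Its output $\Psi(B)X_t$, where $B$ is the backshift, exists in mean square whenever $\Psi f\Psi^*$ is integrable. A scalar filter is *all-pass* if $|\Psi|=1$, and the filters $\pm z^k$ are called *trivial*. The reversal of a polynomial $P$ is $P^\sharp(z)=z^{\deg P}P(1/z)$.

### 2.1 Filters between discrete series

**Definition 1.** A series $\{V_t\}$ in $\mathbb R^d$ is *discrete* if $V_0$ takes countably many values and $H(V_0)<\infty$. A scalar series is a *count series* if its values lie in $c+\mathbb Z$ for some constant $c$.

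The constant allows for removal of the mean. Count series are discrete because they have finite variance. Square integrable transformations such as $\log(1+\text{count})$, once centered, are discrete too. With $\mathcal F_t=\sigma(V_s:s\le t)$, the entropy rate of a discrete series is
$$h(V)=\lim_n n^{-1}H(V_0,\dots,V_{n-1})=H(V_0\mid\mathcal F_{-1}).$$
Thus $h(V)>0$ says only that the present is not a function of the past. We call $\mathcal F_{-\infty}=\bigcap_t\mathcal F_t$ the *remote past*.

The range of a singular spectral density matrix can in general vary arbitrarily with frequency. Our first result shows that discreteness rules this out, apart from the perfectly predictable part of the series.

**Theorem 2.** *Let $\{V_t\}$ be a discrete series in $\mathbb R^d$, and let $f^\circ$ be the spectral density of $V_t^\circ=V_t-E[V_t\mid\mathcal F_{-\infty}]$. There is a $d\times r$ matrix $A(z)$ of real polynomials, of rank $r$, such that*
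$$\operatorname{range}f^\circ(\lambda)=\operatorname{range}A(e^{-i\lambda})\quad\text{for almost every }\lambda .$$
*Moreover, $r\ge1$ if and only if $h(V)>0$.*

The proof compares two adjacent blocks of length $L$. Given the earlier past, an exact linear relation makes them share an amount of information at least proportional to the rank of a Hankel matrix. Stationarity limits that information to $o(L)$. Applying the theorem to the input and output of a filter gives the following.

**Theorem 3.** *Suppose that $\{X_t\}$ and $\{\Psi(B)X_t\}$ are both discrete. Then $\Psi$ is a rational function of $z$ in each of the following cases:*

*(a) both series are scalar and $h(X)>0$;*

*(b) the series are multivariate, $\{X_t\}$ has trivial remote past, and its spectral density is nonsingular almost everywhere.*

Every real rational filter $P/Q$ occurs in (a): take $X_t=Q(B)W_t$, with independent random signs $W_t$. Part (b) applies to the matrix filters of [7]. In particular, no irrational filter can take unpredictable counts to values on a decimal grid, however fine, without rounding.

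### 2.2 Negentropy and the poles of the filter

For counts, the denominator of the filter is limited by the distance of the data from Gaussianity. For $\beta>0$, the *discrete Gaussian* law gives the integer $k$ probability $e^{-\beta k^2}/\Theta(\beta)$, where $\Theta(\beta)=\sum_{k\in\mathbb Z}e^{-\beta k^2}$. Its entropy decreases continuously from $\infty$ to $0$ as $\beta$ increases. Let $v(h)$ be the variance of the discrete Gaussian law with entropy $h$. By Gibbs' inequality,
$$h\le\beta\,v(h)+\log\Theta(\beta)\qquad(\beta>0),\tag{1}$$
with equality when $\beta$ is the parameter of that law. Adding an independent uniform variable and comparing with a Gaussian density gives the familiar bound
$$v(h)\ge \frac{e^{2h}}{2\pi e}-\frac1{12}.\tag{2}$$

**Definition 4.** Let $\{X_t\}$ be a count series with entropy rate $h>0$ and innovation variance $\sigma^2=\exp\langle\log f\rangle$. Its *negentropy* is
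$$J(X)=\tfrac12\log\{\sigma^2/v(h)\}.$$

The *Mahler measure* of a polynomial $C(z)=c\prod_j(z-\alpha_j)$ is
$$M(C)=\exp\langle\log|C|\rangle=|c|\prod_j\max(1,|\alpha_j|).$$
It is multiplicative, and it is at least one for every nonzero integer polynomial.

**Theorem 5.** *Let $\{X_t\}$ be a count series with $h(X)>0$, and let $\Psi_1,\dots,\Psi_m$ be scalar filters whose outputs $\{\Psi_i(B)X_t\}$ are discrete. Then there is a nonzero $C\in\mathbb Z[z]$ such that every $C\Psi_i$ is a polynomial and*
$$\log M(C)\le J(X).$$
*Conversely, let $C\in\mathbb Z[z]$ be nonzero and let $W_t$ be independent discrete Gaussians of entropy $h$. Then $X_t=C(B)W_t$ has $h(X)=h$ and $J(X)=\log M(C)$.*

The bound does not depend on $m$ or on the degrees of the filters. Taking $\Psi_1=1$ shows that $J(X)\ge0$, and hence that $f>0$ almost everywhere.

### 2.3 Twins: the ambiguity left by an all-pass filter

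**Definition 6.** An all-pass filter $\Xi$ is a *twin filter* of a count series $\{X_t\}$ if $\{\Xi(B)X_t\}$ is also a count series, which is then called a *twin*. Two twin filters are *equivalent* if their ratio is trivial. The number of equivalence classes is denoted by $N(X)$.

Suppose that $\{X_t\}$ is ergodic and that $\hat X_t=\Psi(B)X_t$ is released, for any fixed all-pass $\Psi$. The released path determines its own law. It therefore determines the all-pass filters $\Phi$ for which $\{\Phi(B)\hat X_t\}$ is a count series, and their outputs are exactly the twins of $\{X_t\}$. Conversely, every twin could have produced the release under some key. So $N(X)$ is the number of candidates, up to sign and delay, left to an attacker who knows only that the data are counts.

**Theorem 7.** *Let $\{X_t\}$ be a count series with $h(X)>0$, and let $\theta_0$ be the real root of $x^3=x+1$. Every twin filter has the form $\pm z^kD^\sharp(z)/D(z)$ with $D\in\mathbb Z[z]$, and*
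$$N(X)\le 2^{\lfloor J(X)/\log\theta_0\rfloor}.$$
*The bound is sharp: for all $h>0$ and $J\ge0$,*
$$\max\{N(X):\ h(X)=h,\ J(X)\le J\}=2^{\lfloor J/\log\theta_0\rfloor}.$$

However rich the class from which the key is drawn, at most $3.56\,J(X)$ bits of it survive, apart from sign and delay. If $J(X)<\log\theta_0=0.281\ldots$, none do. Thus nearly Gaussian counts, on which methods based on higher order cumulants have little to work with, are identified uniquely.

The threshold changes if the candidates are required only to be discrete. Let
$$\theta_L=\inf\{M(C):C\in\mathbb Z[z],\ M(C)>1\}.$$

**Proposition 8.** *Consider the count series of positive entropy rate that some nontrivial all-pass filter maps to a discrete series. The infimum of $J(X)$ over these series is $\log\theta_L$.*

Positivity of this second threshold is therefore equivalent to Lehmer's conjecture that $\theta_L>1$.

## 3 UNFLIP: A Sample Version of the Attack

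We now turn identification into an estimator based on $T$ released values.

### 3.1 The keys and the release

Let $\mathcal K$ be a class of continuous all-pass filters that is compact in the uniform norm. We assume that its members equal one at $\lambda=0$ and have a common winding number.

The filters of [12] are $e^{ig(\lambda)}$, where $g$ is odd and equals $\pi R(F(\lambda))$ on $[0,\pi]$. Here $F$ is a normalized spectral distribution function, $R(0)=0$ and $R(1)=1$. Given bounds on the Lipschitz constant of $R$ and on $F'$, these filters lie in a class
$$\mathcal K=\{e^{ig}:\ g\text{ odd},\ g(\pi)=\pi,\ \operatorname{Lip}(g)\le\Lambda\}.$$
This class meets our assumptions by the Arzelà–Ascoli theorem. The Linear Incremental Privacy (LIP) of the key plays no role below, and it may take its perfect value of one.

Write $X=(X_1,\dots,X_T)'$ and $\|x\|_T^2=T^{-1}\sum_{t=1}^Tx_t^2$. For a filter $\Psi$ with Fourier coefficients $\psi_k$, let $\mathsf T(\Psi)=(\psi_{t-s})_{1\le t,s\le T}$. The centered release is modeled as
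$$\hat X=\mathsf T(\Psi_T)X+\varepsilon+e.\tag{3}$$
The key $\Psi_T\in\mathcal K$ may be random and may depend on the data in any way. The vector $\varepsilon$ is optional extra protection: Gaussian white noise of unknown variance $s^2\ge0$, independent of $\{X_t\}$. The vector $e$ collects errors of implementation, such as truncation and end effects. We assume that $\|e\|_T\to0$ in probability.

### 3.2 Implementation of UNFLIP

The attack has three steps.

1. For each $\Phi\in\mathcal K$, form the trial reconstruction $x^\Phi=\mathsf T(\Phi)'\hat X$.
2. Let $\hat\Psi_T$ be a measurable maximizer over $\mathcal K$ of $\big|T^{-1}\sum_{t=1}^T\exp(2\pi i\,x^\Phi_t)\big|$.
3. Set $\check X=\mathsf T(\hat\Psi_T)'\hat X$.

The criterion in step 2 is a version of Kendall's statistic for detecting a lattice [8].

By Theorem 7, twin filters are continuous. Each equivalence class therefore has exactly one member with winding number zero and value one at $\lambda=0$. Denote these members by $\Xi_1=1,\Xi_2,\dots,\Xi_{N(X)}$.

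**Theorem 9.** *Let $\{X_t\}$ be an ergodic count series with $h(X)>0$, released according to (3). Then, in probability,*
$$\min_i\|\Psi_T/\hat\Psi_T-\Xi_i\|_\infty\to0,\qquad \min_i\|\check X-\Xi_i(B)X\|_T^2\to s^2 .$$
*In particular, if $J(X)<\log\theta_0$, then $\|\hat\Psi_T-\Psi_T\|_\infty\to0$ and $\|\check X-X\|_T^2\to s^2$.*

In the last case the attacker's limiting error is the same as if $X+\varepsilon$ had been published with no filter. If $s=0$, restoring the mean and rounding gives the exact count at all but a fraction $4\|\check X-X\|_T^2\to0$ of the time points.

## 4 Illustrations

The first two examples lie below the threshold, and the third lies exactly on it. The fourth shows why positive entropy is assumed.

**Example 1. Rounded Gaussian series.** Round a stationary Gaussian process with spectral density $g\ge3$ to the nearest integer, and center it. The resulting count series is ergodic, and its Hermite expansion shows that it has a spectral density $f$. Put $\tau^2=\exp\langle\log g\rangle\ge3$.

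The entropy of a rounded vector is at least the differential entropy of the original vector. Hence $e^{2h}\ge2\pi e\tau^2$, and (2) gives $v(h)\ge35\tau^2/36$. The rounding error has variance at most $1/4$, so applying the filter $g^{-1/2}$ gives $\langle f/g\rangle^{1/2}\le1+12^{-1/2}$. By Jensen's inequality, $\sigma^2\le\tau^2\langle f/g\rangle$. Therefore
$$e^{J(X)}\le(1+12^{-1/2})\sqrt{36/35}<1.31<\theta_0,$$
and $N(X)=1$ whatever the shape of $g$.

**Example 2. Binary series.** Take a centered zero-one series with entropy rate at least $3/4$ of a bit. Inequality (1) with $\beta=5/2$ gives $v(h)>0.147$. Since $\sigma^2\le1/4$, we have $e^{2J(X)}<1.71<\theta_0^2$, and again $N(X)=1$. Such a series may have forbidden words.

**Example 3. Twins at the threshold.** With independent discrete Gaussians $W_t$, the series
$$X_t=W_t+W_{t-1}-W_{t-3},\qquad Y_t=W_t-W_{t-2}-W_{t-3}$$
are inequivalent twins, and $J(X)=\log\theta_0$. Every finite integer word has positive probability under $\{X_t\}$. Truncating $W_t$ and adding a constant gives nonnegative examples with negentropy arbitrarily close to the threshold.

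**Example 4. Linear unpredictability is not enough.** This example, and nothing else in the paper, uses the recent preprint [13]. It states that for every $\delta\in(0,1)$ and all large $q$, some polynomial with $q$ coefficients, all $\pm1$, has modulus between $(1-\delta)\sqrt q$ and $(1+\delta)\sqrt q$ on the unit circle.

Choose such polynomials $P_j$, of lengths $q_j\ge2$ and with small summable errors $\delta_j$. Put $n_j=q_1\cdots q_j$ and $G_k(z)=\prod_{j=1}^kP_j(z^{n_{j-1}})$, where $n_0=G_0=1$. We can arrange that $|G_k|^2/n_k$ converges uniformly to a function $f$ with $0.99\le f\le1.01$.

Place independent random signs on a uniformly chosen residue class modulo $n_k$, with zeros elsewhere. Filter this series by $G_k/G_j$ for $0\le j\le k$, and take a joint weak limit along a subsequence of $k$. We obtain jointly stationary series $\{W^{(j)}_t\}$ that equal $\pm1$ on nested residue classes modulo $n_j$ and vanish elsewhere. The series $X_t=W_t^{(0)}$ takes the values $\pm1$ and has spectral density $f$. It satisfies $X_t=G_j(B)W^{(j)}_t$ for every $j$.

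Each $P_j^\sharp(z^{n_{j-1}})/P_j(z^{n_{j-1}})$ is therefore a twin filter. If it were trivial, then $P_j^\sharp=\pm P_j$. Up to a constant phase, $e^{i(q_j-1)\lambda/2}P_j(e^{-i\lambda})$ would then be real and everywhere greater than one, although its mean has modulus at most one. So the filter is nontrivial, and it has at least $n_{j-1}$ nonzero poles. It follows that $N(X)=\infty$.

Rationality fails as well. For $0\le i<n_j$, the variable $X_0\mathbf 1\{W^{(j)}_{-i}\ne0\}=\pm W^{(j)}_{-i}$ lies in the closed linear span of $\{X_t\}$, because $G_j$ has no zeros on the circle. By approximation, so does $X_0\mathbf 1_E$ for every event $E$ in the atomless $\sigma$-field generated by the residue classes. This gives uncountably many filters from $\{X_t\}$ to count series. Only countably many are rational, by the first paragraph of the proof of Theorem 7.

## 5 Conclusion

We have determined how much an all-pass filter can conceal about a long stationary series of counts. For series that are not determined by their own past, the findings are these:

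- A filter between scalar discrete series is rational.
- An all-pass release is compatible with at most $2^{\lfloor J/\log\theta_0\rfloor}$ count series, up to sign and delay, and this bound is sharp.
- When $J<\log\theta_0$, the FLIP key can be estimated consistently from the release alone, even after Gaussian noise is added.

Theorem 9 is asymptotic. It gives neither a rate nor a fast algorithm, so it does not show that a quarterly series of ordinary length can be reconstructed. It also does not cover nonconstant trends or a release rounded to integers. Whether rounding restores some secrecy to the key is a natural next question.

## Appendix A.

**Proof of Theorem 2**

*Step 1: a moving average representation.* Let $\{\xi_j\}$ be an orthonormal basis of the real space $L^2(\mathcal F_0)\ominus L^2(\mathcal F_{-1})$, and let $\xi_{j,t}$ be the shift of $\xi_j$ by $t$ time units. The variables $\xi_{j,s}$ with $s\le t$ form an orthonormal basis of $L^2(\mathcal F_t)\ominus L^2(\mathcal F_{-\infty})$. Set
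$$a_j(z)=\sum_{t\ge0}E[V_t\xi_j]\,z^t .$$
The entries of $a_j$ lie in the Hardy space $\mathcal H^2$, and $V_t^\circ=\sum_ja_j(B)\xi_{j,t}$. Hence $f^\circ=\sum_ja_ja_j^*$, whose range is almost everywhere the span of the vectors $a_j(z)$.

We have $V^\circ=0$ exactly when $\mathcal F_0=\mathcal F_{-1}$, that is, when $h=h(V)$ vanishes. In that case take $r=0$. From now on assume $h>0$.

Let $u(z)=\sum_{i\ge0}u_iz^i$ be a formal power series of real row vectors. For $0\le s\le n$, the inner product of $\sum_{i=0}^nu_iV_{n-i}$ with $\xi_{j,s}$ is the coefficient of $z^{n-s}$ in $ua_j$. Therefore
$$\sum_{i=0}^nu_iV_{n-i}\text{ is }\mathcal F_{-1}\text{-measurable}\iff ua_j\equiv0\pmod{z^{n+1}}\text{ for all }j.\tag{4}$$

*Step 2: a formal transfer function.* Let $r$ be the dimension of the span of the $a_j$ over the field of real formal Laurent series. Take $r$ independent $a_j$ as the columns of a matrix $K$. Among the $r\times r$ minors of $K$, choose one whose order of vanishing $k$ at zero is smallest. Write $V_t=(X_t,Y_t)$, where $X_t$ consists of the corresponding $r$ coordinates, and split $K$ and the $a_j$ in the same way. By Cramer's rule, $\Phi=K_YK_X^{-1}$ is a matrix of formal power series, and
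$$a_j^Y=\Phi\,a_j^X\quad\text{for all }j.\tag{5}$$
We will show that $\Phi$ is rational. If $r=d$, then $\Phi$ is empty and only Step 6 is needed.

*Step 3: a uniform entropy bound.* We claim that there is $\eta>0$ such that every finite linear form $\ell=\sum_{s\le t}w_sX_s$ with $w_t\ne0$ satisfies
$$H(\ell\mid\mathcal F_{t-k-1})\ge\eta.\tag{6}$$
By stationarity, it suffices to bound $H(S(u)\mid\mathcal F_{-1})$ for $S(u)=\sum_{i=0}^ku_iX_{k-i}$ with $u_0\ne0$.

Let $\mathcal N$ be the linear space of those $u=(u_0,\dots,u_k)$ for which $S(u)$ is $\mathcal F_{-1}$-measurable. If $u\in\mathcal N$, then (4) gives $u(z)K_X\equiv0\pmod{z^{k+1}}$. Multiplying by the adjugate gives $u(z)\det K_X\equiv0\pmod{z^{k+1}}$, so $u_0=0$. Thus the vectors of interest lie outside $\mathcal N$. The conditional entropy is unchanged if $u$ is rescaled or an element of $\mathcal N$ is added to it. We may therefore take $u$ on the unit sphere of $\mathcal N^\perp$.

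Compute $S'(u)$ from a copy of $(X_0,\dots,X_k)$ that is conditionally independent given $\mathcal F_{-1}$. Since $-p\log p\ge p(1-p)$,
$$H(S(u)\mid\mathcal F_{-1})\ge P\{S(u)\ne S'(u)\}\ge E\min\{1,|S(u)-S'(u)|\}.$$
The last expression is continuous in $u$ and positive off $\mathcal N$. Compactness of the sphere proves (6).

*Step 4: adjacent blocks share little information.* Fix a row $\sum_ic_iz^i$ of $\Phi$, and let $y_t$ be the corresponding coordinate of $Y_t$. By (4) and (5), the variable $y_n-\sum_{s=0}^nc_{n-s}X_s$ is $\mathcal F_{-1}$-measurable for every $n\ge0$. Define
$$R=\Big(\sum_{s=0}^{L-1}c_{n-s}X_s\Big)_{L\le n<2L},\qquad U=(V_L,\dots,V_{2L-1}).$$
Then $R$ is determined by $U$ and $\mathcal F_{-1}$. It is also $\mathcal F_{L-1}$-measurable. Since $H(U\mid\mathcal F_{L-1})=Lh$,
$$H(U)\ge H(U\mid\mathcal F_{-1})=H(R\mid\mathcal F_{-1})+H(U\mid R,\mathcal F_{-1})\ge H(R\mid\mathcal F_{-1})+Lh .$$
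But $H(U)=Lh+o(L)$, so
$$H(R\mid\mathcal F_{-1})=o(L).\tag{7}$$

*Step 5: the Hankel ranks are small.* Let $\rho_L$ be the rank of the $L\times rL$ matrix $\Gamma_L=(c_{n-s})$ that defines $R$. Say that a nonzero vector $(w_0,\dots,w_{L-1})$ in its row space *ends* at the largest $t$ with $w_t\ne0$. The subspace of vectors that vanish after time $t$ gains at most $r$ dimensions when $t$ increases by one. So at least $\rho_L/r$ different ends occur.

Keep the ends in a most popular residue class modulo $k+1$, and discard the smallest. This leaves times $k<t_1<\dots<t_p$, spaced at least $k+1$ apart, with $p\ge\rho_L/\{r(k+1)\}-1$. Choose corresponding linear forms $\ell_1,\dots,\ell_p$, which are functions of $R$. The $\sigma$-field $\mathcal F_{t_i-k-1}$ contains $\mathcal F_{-1}$ and determines $\ell_1,\dots,\ell_{i-1}$. The chain rule and (6) therefore give
$$H(R\mid\mathcal F_{-1})\ge\sum_{i=1}^pH(\ell_i\mid\mathcal F_{t_i-k-1})\ge p\eta .$$
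By (7), $\rho_L=o(L)$.

Let $\sum_ib_iz^i$ be any entry of the chosen row. Up to the order of columns, $(b_{i+j+1})_{0\le i,j<L}$ is a submatrix of $\Gamma_L$, so it is singular for all large $L$. Kronecker's criterion [16, Chapter I] states that a power series is rational if and only if all but finitely many of its leading Hankel determinants vanish. Applied to $\sum_ib_{i+1}z^i$, it shows that the entry is rational.

*Step 6: return to the circle.* Write $\Phi=P/q$, with a polynomial matrix $P$ and a scalar polynomial $q$. By (5), $qa_j^Y=Pa_j^X$. This is an identity in $\mathcal H^2$, so it holds almost everywhere on the circle. Also, $\det K_X$ is a nonzero element of $\mathcal H^{2/r}$, so its boundary values are nonzero almost everywhere. Hence the $a_j(z)$ span the range of $A=\binom{qI}{P}$ for almost every $\lambda$. ∎

**Proof of Theorem 3**

Apply Theorem 2 to $V_t=(X_t,\Psi(B)X_t)$. The series $V^\circ$ and $V-V^\circ$ are orthogonal, so almost everywhere
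$$f^\circ\le f_V=\binom I\Psi f_X\binom I\Psi^{*}.$$
Hence the range of $A(z)$ is contained in the graph of $\Psi(z)$.

In case (a), $h(V)\ge h(X)>0$, so $A$ has a nonzero column $(q,p)'$. Then $p=\Psi q$ almost everywhere. This forces $q\ne0$ and $\Psi=p/q$.

In case (b), we use the Rokhlin–Sinai theorem [14]: if a stationary process has trivial remote past, so does every process of finite marginal entropy obtained from it by a shift-commuting measurable map. Thus $f^\circ=f_V$, and the range of $A(z)$ is the whole graph of $\Psi(z)$. The upper block $A_X$ of $A$ is then square and invertible almost everywhere, and $\Psi=A_YA_X^{-1}$. ∎

**Proof of Theorem 5**

*Step 1: construction of $C$.* By Theorem 3, $\Psi_i=P_i/Q$ for real polynomials $Q,P_1,\dots,P_m$ with no factor common to all of them. Choose real polynomials $A_i$ with $A_0Q+\sum_{i\ge1}A_iP_i=1$. The series
$$S_t=A_0(B)X_t+\sum_{i\ge1}A_i(B)\Psi_i(B)X_t$$
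is discrete, and $Q(B)S_t=X_t$.

Put $X^{(n)}(z)=\sum_{t=0}^{n-1}X_tz^t$, define $S^{(n)}$ likewise, and let $q=\deg Q$. For $n\ge q$, the polynomial $X^{(n)}-QS^{(n)}$ depends only on $S_{-q},\dots,S_{-1}$ and $S_{n-q},\dots,S_{n-1}$. Therefore
$$H(X^{(n)}\bmod Q)\le2qH(S_0).\tag{8}$$

On the other hand, $H(X^{(n)})\ge nh$, where $h=h(X)$. So for large $n$, two distinct values of $X^{(n)}$ are congruent modulo $Q$. Their difference is a nonzero integer polynomial divisible by $Q$. The polynomials in $\mathbb Q[z]$ that are divisible by $Q$ thus form a nonzero ideal. Let $C$ be a generator with coprime integer coefficients. Then every $C\Psi_i$ is a polynomial.

By Gauss's lemma, two values of $X^{(n)}$ that are congruent modulo $Q$ differ by an element of $C\,\mathbb Z[z]$. Given its residue, $X^{(n)}$ therefore lies in a translate of the lattice $\mathcal L_n$ with basis $z^jC$, $0\le j<n-\deg C$.

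*Step 2: a Gaussian sum over the lattice.* Let $\beta$ give equality in (1). For $\delta>0$, put
$$\sigma_\delta^2=\exp\langle\log(f+\delta)\rangle,\qquad w=\frac{\beta\sigma_\delta^2}{M(C)^2(f+\delta)},\qquad\|x\|_w^2=\langle|x|^2w\rangle .$$
Orthogonalize the basis of $\mathcal L_n$ in this norm, in order of increasing $j$. The $j$th orthogonal vector is $CF_j$ with $F_j$ monic, so $M(F_j)\ge1$. Jensen's inequality gives
$$\|CF_j\|_w^2\ge M(C)^2M(F_j)^2\exp\langle\log w\rangle\ge\beta .$$
Hence, for any real polynomial $x$ and integers $m_j$,
$$\Big\|x+\sum_jm_jz^jC\Big\|_w^2\ge\beta\sum_j(m_j+\tau_j)^2,$$
where $\tau_j$ depends only on $x$ and on the $m_i$ with $i>j$. Poisson summation gives $\sum_{k\in\mathbb Z}e^{-\beta(k+\tau)^2}\le\Theta(\beta)$ for all real $\tau$. Summing over $m_0$, then $m_1$, and so on, and using $\Theta(\beta)\ge1$, we obtain
$$\sum_{y\in x+\mathcal L_n}e^{-\|y\|_w^2}\le\Theta(\beta)^n.\tag{9}$$

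*Step 3: the entropy bound.* Gibbs' inequality says that $H(\zeta)\le E\varphi(\zeta)+\log\sum_ye^{-\varphi(y)}$ for a variable $\zeta$ on a countable set and any $\varphi\ge0$. Apply it to $X^{(n)}$, conditionally on its residue. With (8) and (9), this gives
$$nh\le2qH(S_0)+E\|X^{(n)}\|_w^2+n\log\Theta(\beta).$$
The function $n^{-1}E|X^{(n)}(z)|^2$ is a Fejér mean of $f$, so it converges to $f$ in $L^1$. Since $w$ is bounded, dividing by $n$ and passing to the limit yields
$$h\le\langle wf\rangle+\log\Theta(\beta)\le\beta\sigma_\delta^2/M(C)^2+\log\Theta(\beta).$$
Equality in (1) now gives $M(C)^2v(h)\le\sigma_\delta^2$. Letting $\delta\downarrow0$ proves $\log M(C)\le J(X)$.

*Step 4: the converse.* If $X_t=C(B)W_t$, then $f=v(h)|C|^2$, so $\sigma^2=v(h)M(C)^2$. Any $n$ consecutive values of either series are determined by $n$ consecutive values of the other, together with at most $\deg C$ further values of $\{W_t\}$. Hence $h(X)=h$ and $J(X)=\log M(C)$. ∎

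**Proof of Theorem 7**

First, a rational filter $\Xi$ between count series $\{X_t\}$ and $\{Y_t\}$, with $f_X>0$ almost everywhere, belongs to $\mathbb Q(z)$. To see this, consider the pairs $(P,Q)$ of real polynomials of degree at most $n$ for which $Q(B)Y_0-P(B)X_0$ is almost surely constant, and hence zero. They form the orthogonal complement of a set of integer vectors, namely the differences of possible values of $(-X_0,\dots,-X_{-n},Y_0,\dots,Y_{-n})$. For large $n$ this space is nonzero, so it contains a nonzero integer pair. That pair satisfies $Q\Xi=P$.

Now let $\Xi$ be a twin filter. By Theorem 3 and the last paragraph, $\Xi=\rho z^kP/D$ with $\rho\in\mathbb Q$. Here $P$ and $D$ can be taken to be coprime primitive integer polynomials with nonzero constant terms. The identity $\Xi(z)\Xi(1/z)=1$ gives $\deg P=\deg D$ and $\rho^2PP^\sharp=DD^\sharp$. Thus $P$ divides $D^\sharp$, so $P=\pm D^\sharp$ and $\rho=\pm1$. This is the stated form. Since $D$ and $D^\sharp$ are coprime, no irreducible factor $F$ of $D$ satisfies $F^\sharp=\pm F$.

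Smyth's theorem [17] states that a nonconstant irreducible $F\in\mathbb Z[z]$ with $F(0)\ne0$ and $F^\sharp\ne\pm F$ has $M(F)\ge\theta_0$. Take any finite family of inequivalent twin filters, and let $C$ be given by Theorem 5. Suppose that $C$ has $m$ factors of the kind covered by Smyth's theorem, counted with multiplicity. Then
$$m\log\theta_0\le\log M(C)\le J(X).$$
The denominators $D$ in the family divide $C$, so up to sign each is a product of some of these $m$ factors. No two of them agree up to sign. The family therefore has at most $2^m$ members, which proves the upper bound.

For sharpness, put $m=\lfloor J/\log\theta_0\rfloor$ and $F(z)=z^3-z-1$. The two nonreal roots of $F$ have modulus $\theta_0^{-1/2}$, so $M(F(z^j))=M(F)=\theta_0$. Let
$$X_t=F(B)F(B^2)\cdots F(B^m)W_t,$$
where the $W_t$ are independent discrete Gaussians of entropy $h$. By Theorem 5, $h(X)=h$ and $J(X)=m\log\theta_0\le J$. For each $I\subseteq\{1,\dots,m\}$, the product $\prod_{j\in I}F^\sharp(z^j)/F(z^j)$ is a twin filter, because its output is an integer moving average of $\{W_t\}$. Its positive real poles are exactly the numbers $\theta_0^{1/j}$ with $j\in I$. These $2^m$ filters are therefore inequivalent. ∎

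**Proof of Proposition 8**

Let $\Psi$ be a nontrivial all-pass filter with discrete output. It is rational by Theorem 3. A real Laurent polynomial of modulus one on the circle is trivial, so $\Psi$ has a pole $\alpha\ne0$, and $|\alpha|\ne1$. The polynomial $C$ of Theorem 5 vanishes at $\alpha$. Hence $C$ or $C^\sharp$ has a root outside the unit circle, and $M(C)=M(C^\sharp)>1$. This gives $J(X)\ge\log\theta_L$.

Conversely, $\theta_L\le\theta_0<2$, so it suffices to consider $C\in\mathbb Z[z]$ with $1<M(C)<2$. Such a $C$ has leading coefficient $\pm1$, and hence a root $\alpha$ with $|\alpha|>1$. Let $Q$ be the minimal polynomial of $\alpha$ over $\mathbb R$, and let $X_t=C(B)W_t$ as in Theorem 5. The nontrivial all-pass filter $Q^\sharp/Q$ maps $\{X_t\}$ to a finite moving average of $\{W_t\}$, which is discrete. Finally, $J(X)=\log M(C)$. ∎

**Proof of Theorem 9**

By passing to subsequences, we may assume that $\|e\|_T\to0$ almost surely. The operator norm of $\mathsf T(\Psi)$ is at most $\|\Psi\|_\infty$, and $\mathsf T(\Phi)'=\mathsf T(1/\Phi)$ for all-pass $\Phi$.

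For a continuous filter $\Psi$ and an ergodic series $\{V_t\}$,
$$\|\mathsf T(\Psi)V-\Psi(B)V\|_T\to0\quad\text{almost surely.}\tag{10}$$
For a Laurent polynomial, the two vectors differ in a bounded number of coordinates, each by $o(\sqrt T)$. The general case follows by uniform approximation, using the norm bound and the ergodic theorem.

For $\Phi,\Psi\in\mathcal K$, put $x(\Phi,\Psi)=\mathsf T(\Phi)'\{\mathsf T(\Psi)X+\varepsilon\}$. Also put $\chi(\Xi)=E\exp\{2\pi i\,\Xi(B)X_0\}$, which is continuous in the uniform norm. The pair $\{X_t,\varepsilon_t\}$ is ergodic, and all-pass filtering preserves the law of Gaussian white noise. So (10) and the ergodic theorem give, almost surely,
$$T^{-1}\sum_{t=1}^T\exp\{2\pi i\,x_t(\Phi,\Psi)\}\to e^{-2\pi^2s^2}\chi(\Psi/\Phi),\tag{11}$$
$$\|x(\Phi,\Psi)-\Xi_i(B)X\|_T^2\to\langle|\Psi/\Phi-\Xi_i|^2f\rangle+s^2\qquad(1\le i\le N(X)).\tag{12}$$
The map $(\Phi,\Psi)\mapsto x(\Phi,\Psi)$ is Lipschitz in each argument, from the uniform norm to $\|\cdot\|_T$. Its constant is at most $\|X\|_T+\|\varepsilon\|_T$, which is almost surely bounded in $T$. By compactness, (11) and (12) hold almost surely uniformly on $\mathcal K\times\mathcal K$. They therefore apply to the data-dependent pair $(\hat\Psi_T,\Psi_T)$. Including $e$ changes their left sides by $o(1)$.

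At $\Phi=\Psi_T$ the criterion tends to $e^{-2\pi^2s^2}$, because $|\chi(1)|=1$. Since $\hat\Psi_T$ maximizes the criterion, $|\chi(\Psi_T/\hat\Psi_T)|\to1$. The ratios $\Psi_T/\hat\Psi_T$ lie in a compact set, and every limit point $\Xi$ has $|\chi(\Xi)|=1$. This means that $\Xi(B)X_0$ lies in a translate of $\mathbb Z$, so $\Xi$ is a twin filter. As a ratio of two members of $\mathcal K$, it has winding number zero and equals one at $\lambda=0$. It is therefore one of the $\Xi_i$.

This proves the first limit, and the second follows from (12). If $J(X)<\log\theta_0$, Theorem 7 gives $N(X)=1$. ∎
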